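\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\muQ}{\mu_{\mathcal{Q}^\perp}}
\newcommand{\nuQ}{\nu_{\mathcal{Q}^\perp}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound for Constrained Matrix Completion}
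\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by state estimation in power distribution networks, Comden, Colombino, Bernstein and Liu bounded the number of random entries from which nuclear norm minimization recovers a low-rank matrix that obeys known linear equations. We give a short, self-contained proof of their theorem. One of its six hypotheses forces an alternative: either the equations suffice without any samples, or the samples suffice without any equations. The first case follows from the Cauchy--Schwarz inequality. The second follows from two applications of one tail bound, which we prove in full. There is no series expansion, iteration, sample splitting or change of sampling model. The proof also makes the constants explicit and shows that the other five hypotheses, and one of the two incoherence assumptions, can be dropped.
\end{abstract}

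\section{Introduction}

The operator of a distribution network needs to know the voltage at every bus, but usually has meters at only a few of them. Donti et al.~\cite{donti} proposed to arrange the state variables in a matrix, which is close to low rank in practice, and to fill in the unmeasured entries by minimizing the nuclear norm subject to linearized power-flow equations. This raises a question of \emph{sample complexity}: how many entries must be measured when such equations are available?

Comden, Colombino, Bernstein and Liu~\cite{comden} gave an answer for arbitrary linear equality constraints. Their proof extends the method of Cand\`es and Recht~\cite{cr}. It builds a dual certificate from a weighted mixture of samples and constraints, and expands it in a Neumann series. The terms are controlled with Talagrand's concentration inequality, a Rudelson-type expectation bound and the noncommutative Khintchine inequality. The result is then transferred from Bernoulli to uniform sampling. For unconstrained completion, the standard way to shorten such proofs is the golfing scheme~\cite{gross,recht}, which corrects a certificate repeatedly using fresh batches of samples.

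Two observations make both constructions unnecessary here. First, the hypotheses of the theorem never require samples and constraints to cooperate, since one of the two is always sufficient alone. Second, when the samples have to do the work, there are enough of them that no correction step is needed. The resulting proof uses only basic linear algebra, one-variable calculus and Markov's inequality. It yields the theorem of~\cite{comden} in full, under fewer hypotheses.

\section{Motivational Example}
\label{sec:example}

An extreme case shows why samples and constraints should be treated separately. Let $\bM$ be an $n_1\times n_2$ matrix of rank $r$, and suppose that the constraint matrices span its tangent space $\cT$, defined in Section~\ref{sec:main}. If $\bM+\bH$ also obeys the constraints, then the row and column spaces of $\bH$ are orthogonal to those of $\bM$. The nuclear norms therefore add, and $\bM$ is the only minimizer even when no entry is observed.

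The example also exposes a gap in the original argument. The optimality criterion used there \cite[Lemma~4]{comden} requires sampling to be injective on $\cT$. In this example, however, the theorem admits $\lceil 2n_1\log n_1\rceil$ samples (take $\beta=1$ and $q$ large in Theorem~\ref{thm:main} below). This is less than $\dim\cT\geq rn_1$ when $r>2\log n_1+1$, so injectivity fails. In~\cite{comden}, injectivity is obtained by setting $q=0$ in a lemma whose hypotheses are known only for the given $q>0$. The theorem is nevertheless true, and our proof does not use this step.

\section{Problem Formulation}

\paragraph{Notation}
All matrices are real. We write $\langle\bX,\mathbf{Y}\rangle:=\tr(\bX^\intercal\mathbf{Y})$, and denote the Frobenius, spectral and nuclear norms by $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. The singular value decomposition (SVD) gives $\|\bX\|_F\leq\|\bX\|_*$ and $|\langle\bX,\mathbf{Y}\rangle|\leq\|\bX\|\|\mathbf{Y}\|_*$. Vectors carry the Euclidean norm, and linear maps on matrices carry the operator norm induced by $\|\cdot\|_F$. The symbol $\preceq$ is the semidefinite order, $\be_i$ is a standard basis vector, and $\cP_{\mathcal{X}}$ projects orthogonally onto the subspace $\mathcal{X}$.

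\subsection{Constrained Matrix Completion}

Fix an $n_1\times n_2$ matrix $\bM$ of rank $r\geq1$, where $n_1\geq n_2$, that satisfies $\langle\mathbf{A}^{(l)},\bM\rangle=b^{(l)}$ for $l=1,\dots,h$. Let $\cQ$ be the span of $\mathbf{A}^{(1)},\dots,\mathbf{A}^{(h)}$. The observed set $\Omega$ is drawn uniformly among all sets of $m$ matrix locations. Put
\begin{align}
N:=n_1n_2,\qquad p:=m/N\leq1, \nonumber
\end{align}
and let $\cP_\Omega$ set the entries outside $\Omega$ to zero.

\subsection{Nuclear Norm Minimization}

The matrix is estimated by solving
\begin{subequations}
\label{eq:prob}
\begin{align}
\min_{\bX}\quad&\|\bX\|_*\\
\text{s.t.}\quad&X_{ij}=M_{ij}&&\forall(i,j)\in\Omega\\
&\langle\mathbf{A}^{(l)},\bX\rangle=b^{(l)}&&\forall l\in\{1,\dots,h\}.
\end{align}
\end{subequations}
We call $\bH$ a \emph{feasible perturbation} if $\bH\neq\mathbf{0}$, $\cP_\Omega(\bH)=\mathbf{0}$ and $\bH\in\cQ^\perp$. The feasible points other than $\bM$ are exactly the matrices $\bM+\bH$ with $\bH$ of this kind.

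\section{Main Result on Sample Complexity}
\label{sec:main}

\subsection{High-Probability Exact Completion}

Let $\bM=\bU\boldsymbol{\Sigma}\bV^\intercal$ be a compact SVD and set $\bE:=\bU\bV^\intercal$, so that $\|\bE\|=1$ and $\|\bE\|_F=\sqrt r$. The two incoherence assumptions of \cite{cr,comden} are as follows.

\begin{assumption}
\label{ass:mu}
For all $i$ and $j$, $\|\bU^\intercal\be_i\|^2\leq\mu_0r/n_1$ and $\|\bV^\intercal\be_j\|^2\leq\mu_0r/n_2$.
\end{assumption}

\begin{assumption}
\label{ass:nu}
For all $i$ and $j$, $|E_{ij}|\leq\nu_0\sqrt{r/N}$.
\end{assumption}

Summing over $i$ in Assumption~\ref{ass:mu} shows that $\mu_0\geq1$. The tangent space $\cT$ consists of all matrices $\bU\mathbf{Y}^\intercal+\mathbf{Z}\bV^\intercal$. It contains $\bM$ and $\bE$, and
\begin{align}
\cP_{\cT^\perp}(\bX)=(\bI-\bU\bU^\intercal)\bX(\bI-\bV\bV^\intercal). \label{eq:proj}
\end{align}
We abbreviate $\bH_\cT:=\cP_\cT(\bH)$ and $\bH_\perp:=\cP_{\cT^\perp}(\bH)$. The constraints enter through two quantities introduced in~\cite{comden}:
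\begin{align}
\muQ&:=\frac{\sum_{i,j}\|\cP_\cT\cP_{\cQ^\perp}(\be_i\be_j^\intercal)\|_F^2}{\sum_{i,j}\|\cP_\cT(\be_i\be_j^\intercal)\|_F^2}, \label{eq:muQ}\\
\nuQ&:=\frac1r\|\cP_{\cQ^\perp}(\bE)\|_F^2. \nonumber
\end{align}

The following is \cite[Theorem~1]{comden}, which asserts that suitable constants $C_R$ and $C_K$ exist. Their values and the final sentence are added here.

\begin{theorem}
\label{thm:main}
Let $C_R=7$ and let $C_K\geq0$ be arbitrary. Let $\bM$ satisfy Assumptions~\ref{ass:mu} and~\ref{ass:nu}. Suppose that for some $\beta\geq1$ and $q>0$, with $L:=\beta rn_1\log n_1$,
\begin{subequations}
\begin{align}
m+qN&>\Big(2^{\frac{2}{\beta\log n_1}+\frac52}C_Ke^2\nu_0\sqrt L \nonumber\\
&\qquad+2\sqrt{qN\sqrt{\nuQ r}}\Big)^2,\\
m+qN&>\sqrt{10\mu_0rN}\left(C_R\sqrt L+N\sqrt{\muQ q}\right) \nonumber\\
&\qquad\times(1+\sqrt q), \label{eq:key}\\
m+qN&\geq16C_R^2\mu_0L,\\
m+qN&\geq16\muQ\mu_0qN^2,\\
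m+qN&\geq qN\sqrt{\nuQ r},\\
m&\geq\max\{2,\beta\}n_1\log n_1.
\end{align}
\end{subequations}
Then, with probability at least $1-6n_1^{-\beta}$, $\bM$ is the only minimizer of Problem~\eqref{eq:prob}. Moreover, Assumption~\ref{ass:mu} and inequality~\eqref{eq:key} alone imply this conclusion.
\end{theorem}

The two cases of the proof give the following statements, which strengthen \cite[Corollaries~2 and~3]{comden}.

\begin{corollary}
\label{cor:constraints}
Under Assumption~\ref{ass:mu}, if $10\mu_0rN\muQ<1$, then $\bM$ is the only minimizer of Problem~\eqref{eq:prob} for every $\Omega$, including the empty set.
\end{corollary}

\begin{corollary}
\label{cor:samples}
Under Assumption~\ref{ass:mu}, if $\beta\geq1$ and
\begin{align}
m>7rn_1\sqrt{10\mu_0\beta n_2\log n_1}, \nonumber
\end{align}
then $\bM$ is the only minimizer of Problem~\eqref{eq:prob} with probability at least $1-6n_1^{-\beta}$, whatever the constraints are.
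\end{corollary}

\begin{remark}
Every instance covered by Theorem~\ref{thm:main} is covered by one of these corollaries. Thus no choice of $q$ produces a regime in between them.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two lemmas, both proved in the Appendix. The first is the usual first-order condition for uniqueness.

\begin{lemma}
\label{lem:opt}
If every feasible perturbation $\bH$ satisfies $|\langle\bE,\bH\rangle|<\|\bH_\perp\|_*$, then $\bM$ is the only minimizer of Problem~\eqref{eq:prob}.
\end{lemma}

The second is a Chernoff-type bound for sampling without replacement.

\begin{lemma}
\label{lem:sample}
Let $\bB_1,\dots,\bB_N$ be positive semidefinite $d\times d$ matrices with $\|\bB_a\|\leq\rho$ for all $a$ and $\|\sum_a\bB_a\|\leq\kappa$, where $\rho,\kappa>0$. Let $\Omega$ be a uniformly random $m$-element subset of $\{1,\dots,N\}$, let $p=m/N$, and put
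\begin{align}
\bS:=\sum_{a\in\Omega}\bB_a-p\sum_{a=1}^N\bB_a. \nonumber
\end{align}
Then for $0<t\leq p\kappa$,
\begin{align}
\mathbb{P}(\|\bS\|\geq t)\leq2d\exp\left(-\frac{t^2}{8p\rho\kappa}\right). \nonumber
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:constraints} and~\ref{cor:samples}]
Put $\rho:=2\mu_0r/n_2$. Divide \eqref{eq:key} by $N$, expand its right-hand side, and keep two of the four nonnegative terms:
\begin{align}
p+q>7\sqrt{5r\rho\beta\log n_1}+q\sqrt{10\mu_0rN\muQ}. \nonumber
\end{align}
Comparing the two sides term by term, we find that
\begin{align}
10\mu_0rN\muQ<1\quad\text{or}\quad p^2>245\,r\rho\beta\log n_1. \nonumber
\end{align}
These are the hypotheses of Corollaries~\ref{cor:constraints} and~\ref{cor:samples}, respectively. We verify the condition of Lemma~\ref{lem:opt} in each case.

\emph{Case 1: $10\mu_0rN\muQ<1$.}
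A feasible perturbation lies in $\cQ^\perp$, so $\bH_\cT=\sum_{i,j}H_{ij}\cP_\cT\cP_{\cQ^\perp}(\be_i\be_j^\intercal)$. The denominator in \eqref{eq:muQ} is at most $N$, so the Cauchy--Schwarz inequality gives
\begin{align}
\|\bH_\cT\|_F^2\leq N\muQ\|\bH\|_F^2<\frac{1}{10r}\|\bH\|_F^2. \nonumber
\end{align}
Hence $\|\bH_\perp\|_F^2>\frac9{10}\|\bH\|_F^2$. Since $\bE\in\cT$,
\begin{align}
|\langle\bE,\bH\rangle|\leq\sqrt r\,\|\bH_\cT\|_F<\|\bH_\perp\|_F\leq\|\bH_\perp\|_*. \nonumber
\end{align}

\emph{Case 2: $p^2>245\,r\rho\beta\log n_1$.}
Define the self-adjoint map $\cD(\bX):=\cP_\Omega(\bX)-p\bX$, and suppose for now that
\begin{align}
\|\cP_\cT\cD\cP_\cT\|\leq\frac{p^{3/2}}{3\sqrt r}\quad\text{and}\quad\|\cD(\bE)\|\leq\frac p2. \label{eq:good}
\end{align}
A feasible perturbation has $\cP_\Omega(\bH_\perp)=-\cP_\Omega(\bH_\cT)$. The first bound in \eqref{eq:good} is at most $p/3$, so
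\begin{align}
\|\bH_\perp\|_*^2&\geq\|\cP_\Omega(\bH_\perp)\|_F^2=\|\cP_\Omega(\bH_\cT)\|_F^2 \nonumber\\
&=p\|\bH_\cT\|_F^2+\langle\bH_\cT,\cD(\bH_\cT)\rangle\geq\frac{2p}{3}\|\bH_\cT\|_F^2. \nonumber
\end{align}
In particular $\bH_\perp\neq\mathbf{0}$. Since $\cD(\bH)=-p\bH$ and $\bE\in\cT$,
\begin{align}
|\langle\bE,\bH\rangle|&=\frac1p\left|\langle\cD(\bE),\bH_\cT\rangle+\langle\cD(\bE),\bH_\perp\rangle\right| \nonumber\\
&\leq\frac{\sqrt p}{3}\|\bH_\cT\|_F+\frac12\|\bH_\perp\|_* \nonumber\\
&\leq\left(\frac1{\sqrt6}+\frac12\right)\|\bH_\perp\|_*<\|\bH_\perp\|_*. \nonumber
\end{align}

It remains to estimate the probability of \eqref{eq:good}. We apply Lemma~\ref{lem:sample} once for each bound, indexing by the locations $(i,j)$. By \eqref{eq:proj} and Assumption~\ref{ass:mu},
\begin{align}
\|\cP_\cT(\be_i\be_j^\intercal)\|_F^2&=1-(1-\|\bU^\intercal\be_i\|^2)(1-\|\bV^\intercal\be_j\|^2) \nonumber\\
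&\leq\|\bU^\intercal\be_i\|^2+\|\bV^\intercal\be_j\|^2\leq\rho. \label{eq:lev}
\end{align}

First take $\bB_{ij}=\mathbf{w}_{ij}\mathbf{w}_{ij}^\intercal$, where $\mathbf{w}_{ij}$ is $\cP_\cT(\be_i\be_j^\intercal)$ viewed as a vector in $\mathbb{R}^N$. Then $\|\bB_{ij}\|\leq\rho$, the $\bB_{ij}$ sum to $\cP_\cT$, and $\bS=\cP_\cT\cD\cP_\cT$. With $\kappa=1$ and $t=p^{3/2}/(3\sqrt r)$, the first bound in \eqref{eq:good} fails with probability at most $2Ne^{-p^2/(72r\rho)}$.

Next take the matrices of order $n_1+n_2$
\begin{align}
\bB_{ij}&=\begin{bmatrix}\be_i\be_j^\intercal\bV\\ \be_j\be_i^\intercal\bU\end{bmatrix}\begin{bmatrix}\be_i\be_j^\intercal\bV\\ \be_j\be_i^\intercal\bU\end{bmatrix}^\intercal \nonumber\\
&=\begin{bmatrix}\|\bV^\intercal\be_j\|^2\,\be_i\be_i^\intercal&E_{ij}\,\be_i\be_j^\intercal\\ E_{ij}\,\be_j\be_i^\intercal&\|\bU^\intercal\be_i\|^2\,\be_j\be_j^\intercal\end{bmatrix}. \nonumber
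\end{align}
By \eqref{eq:lev}, $\|\bB_{ij}\|\leq\tr\bB_{ij}\leq\rho$. Their sum is $\left[\begin{smallmatrix}r\bI&\bE\\ \bE^\intercal&r\bI\end{smallmatrix}\right]$, which has norm at most $r+1\leq2r$, and $\cD(\bE)$ is the upper right block of $\bS$. With $\kappa=2r$ and $t=p/2$, the second bound in \eqref{eq:good} fails with probability at most $2(n_1+n_2)e^{-p/(64r\rho)}$.

As $p\leq1$ and $\beta\geq1$, the total failure probability is at most
\[
2(N+n_1+n_2)e^{-p^2/(72r\rho)}\leq6n_1^{2-3\beta}\leq6n_1^{-\beta}. \qedhere
\]
\end{proof}

\section{Related Work}

Theorem~\ref{thm:main} is due to Comden et al.~\cite{comden}, and we know of no other proof of it. The tangent-space framework and the idea of Lemma~\ref{lem:opt} come from Cand\`es and Recht~\cite{cr}. They also estimated both quantities in \eqref{eq:good}, the first by a method of Rudelson~\cite{rudelson}. Cand\`es and Tao~\cite{ct} carried the series expansion further by combinatorial moment computations.

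The closest argument to ours, and the simplest earlier one we know for unconstrained completion, is Recht's version~\cite{recht} of the golfing scheme of Gross~\cite{gross}. It passes to sampling with replacement, bounds the number of repeated draws, and derives three concentration estimates from the matrix and scalar Bernstein inequalities. It then splits the sample into logarithmically many batches and iterates over them, tracking a residual in two norms. The deduction from \eqref{eq:good} in Case~2 is the approximate-certificate argument of those papers, applied to the single matrix $p^{-1}\cP_\Omega(\bE)$. That this matrix already suffices under \eqref{eq:key} removes the batches, the iteration and the entrywise estimate. The block matrices in Case~2, a positive semidefinite variant of the usual symmetric dilation, let Lemma~\ref{lem:sample} supply both remaining estimates directly in the uniform model.

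Lemma~\ref{lem:sample} is not new. It follows from a theorem of Mackey, Jordan, Chen, Farrell and Tropp \cite[Theorem~4.1]{mackey}, who extended Chatterjee's method of exchangeable pairs~\cite{chatterjee} to matrices. The proof in the Appendix is their argument, specialized to swapping one sampled index, and \eqref{eq:mv} is a case of their Lemma~3.4. It needs neither the Golden--Thompson inequality nor Lieb's concavity theorem.

For the unconstrained problem, Chen~\cite{chen} showed that Assumption~\ref{ass:nu} is unnecessary, and Ding and Chen~\cite{ding} reduced the logarithmic factors by a leave-one-out analysis. Hariri~\cite{hariri} and Yan et al.~\cite{yan} recently reached the optimal order $\mu_0rn\log n$ for $n\times n$ matrices, using trace moments of a Neumann sum and a certificate built from U-statistics, respectively. These rates are better than the one in Corollary~\ref{cor:samples}, but their proofs are much longer, and Theorem~\ref{thm:main} does not require them.

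\section{Conclusion}

The sample complexity theorem of~\cite{comden} is the union of a deterministic statement about constraints and a probabilistic statement about samples, and each has a short direct proof. The experiments in~\cite{comden} show that constraints also save samples well outside the range of Corollary~\ref{cor:constraints}. Explaining those savings will require a bound in which the two sources of information do cooperate.

\appendix
\subsection{Proofs}

\subsubsection{Lemma~\ref{lem:opt}}

\begin{proof}
Given a feasible perturbation $\bH$, form $\mathbf{W}$ from $\bH_\perp$ by replacing each nonzero singular value with~$1$. By \eqref{eq:proj}, the row and column spaces of $\mathbf{W}$ are orthogonal to those of $\bE$. Hence $\mathbf{W}\in\cT^\perp$ and $\|\bE+\mathbf{W}\|=1$, so
\begin{align*}
\|\bM+\bH\|_*&\geq\langle\bE+\mathbf{W},\bM+\bH\rangle\\
&=\|\bM\|_*+\langle\bE,\bH\rangle+\|\bH_\perp\|_*>\|\bM\|_*. \qedhere
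\end{align*}
\end{proof}

\subsubsection{Lemma~\ref{lem:sample}}

\begin{proof}
Let $\theta\neq0$. The mean of a convex function on an interval is at most the mean of its endpoint values, so for real $s,s'$,
\[
\tfrac1\theta(s-s')(e^{\theta s}-e^{\theta s'})\leq\tfrac12(s-s')^2(e^{\theta s}+e^{\theta s'}).
\]
Given symmetric matrices $\bS$ and $\bS'$, let $\mathbf{x}$ and $\mathbf{x}'$ range over orthonormal eigenbases of each, with eigenvalues $s$ and $s'$. Note that $\mathbf{x}^\intercal(\bS-\bS')\mathbf{x}'=(s-s')\mathbf{x}^\intercal\mathbf{x}'$, and likewise for the exponentials. Multiplying the scalar inequality by $(\mathbf{x}^\intercal\mathbf{x}')^2$ and summing over all pairs therefore gives
\begin{multline}
\tfrac1\theta\tr\big[(\bS-\bS')(e^{\theta\bS}-e^{\theta\bS'})\big]\\
\leq\tfrac12\tr\big[(\bS-\bS')^2(e^{\theta\bS}+e^{\theta\bS'})\big]. \label{eq:mv}
\end{multline}

Now let $\bS$ be as in the lemma. Below, $\sum_{a,a'}$ runs over $a\in\Omega$ and $a'\notin\Omega$, and $\bS':=\bS-\bB_a+\bB_{a'}$ is the value of $\bS$ on the set $\Omega'$ obtained by replacing $a$ with $a'$. Counting terms gives
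\[
\frac1N\sum_{a,a'}(\bS-\bS')=(1-p)\sum_{a\in\Omega}\bB_a-p\sum_{a'\notin\Omega}\bB_{a'}=\bS.
\]
Since $(\bB_a-\bB_{a'})^2\preceq2\bB_a^2+2\bB_{a'}^2\preceq2\rho(\bB_a+\bB_{a'})$, the same count gives
\[
\frac1{2N}\sum_{a,a'}(\bS-\bS')^2\preceq\rho\Big(\bS+2p\sum_{a'\notin\Omega}\bB_{a'}\Big)\preceq\rho(\bS+2p\kappa\bI).
\]

The map $(\Omega,a,a')\mapsto(\Omega',a',a)$ is a bijection and $\Omega$ is uniform, so $\bS$ and $\bS'$ may be interchanged under $\mathbb{E}\sum_{a,a'}$. Put $\phi(\theta):=\mathbb{E}\tr e^{\theta\bS}$. Using this symmetry before and after applying \eqref{eq:mv}, we obtain
\begin{align*}
\frac{\phi'(\theta)}{\theta}&=\frac1{N\theta}\,\mathbb{E}\sum_{a,a'}\tr\big[(\bS-\bS')e^{\theta\bS}\big]\\
&=\frac1{2N\theta}\,\mathbb{E}\sum_{a,a'}\tr\big[(\bS-\bS')(e^{\theta\bS}-e^{\theta\bS'})\big]\\
&\leq\frac1{2N}\,\mathbb{E}\sum_{a,a'}\tr\big[(\bS-\bS')^2e^{\theta\bS}\big]\\
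&\leq\rho\phi'(\theta)+2p\rho\kappa\,\phi(\theta).
\end{align*}
For $0<|\theta|\leq1/(2\rho)$ we have $1-\rho\theta\geq\frac12$, and so $(\log\phi)'(\theta)/\theta\leq4p\rho\kappa$. Integrating from $\phi(0)=d$ in either direction yields $\phi(\theta)\leq de^{2p\rho\kappa\theta^2}$ on this range. Finally, take $\theta=t/(4p\rho\kappa)\leq1/(2\rho)$. By Markov's inequality,
\[
\mathbb{P}(\|\bS\|\geq t)\leq e^{-\theta t}\big(\phi(\theta)+\phi(-\theta)\big)\leq2de^{-t^2/(8p\rho\kappa)}. \qedhere
\]
\end{proof}

\end{document}
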